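# Minimax rates for inverse optimal control of discounted nonlinear systems under noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimal control (IOC) looks for a cost under which observed behaviour is optimal. For discounted weak Feller Markov decision processes observed with additive noise, Wang, Ringh and Zhang proved that the Bellman residual of a convex estimator vanishes in an iterated triple limit, with no rate. We construct a finite linear program whose residual vanishes almost surely in a single limit, as the number $M$ of trajectories grows. The noise may have any known law, even one without moments. The residual is $O(\omega(\log\log M/\log M))$, where $\omega$ is a modulus of continuity of the true value function and Bellman slack. For every $\omega$ we give one fixed system on which no estimator does better under Gaussian noise, however long the trajectories are. If the initial distribution is known and the features are polynomial, trajectories of length $N$ multiply the logarithmic term by $\alpha^N$, where $\alpha$ is the discount factor, at the price of a nearly parametric additive term. The factor $\alpha^N$ is also optimal.

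## 1. Introduction

Writing down a good cost function is often harder than demonstrating good behaviour. IOC therefore starts from demonstrations and searches for a cost that explains them. In practice both states and actions are recorded with error, and methods that ignore this can be inconsistent [3].

For nonlinear systems, noise creates a specific difficulty. Optimality is expressed through the value function, which may be rough even when the cost is linear. Noise hides the fine features of the data on which the average of a rough function depends. This paper determines how much accuracy is lost as a result.

### 1.1. Related works

Consistent estimators are available for linear-quadratic problems, see for example [4]. For nonlinear deterministic systems, [5] takes an errors-in-variables approach. For convex problems, [6] proves local stability as the noise level tends to zero. Occupation measures lead to convex formulations of nonlinear IOC [2, 7, 8], and [7, 8] give finite-sample bounds when the demonstrations are observed exactly.

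The closest work is by Wang, Ringh and Zhang [1], who treat noisy observations of a weak Feller system. They estimate moments of the occupation measure $\mu^N$ and solve a polynomial program with degrees $d_\psi$ and $d_V$. Their main result [1, Thm. 4.4] states that the estimated Bellman slack $\hat\psi$ satisfies
$$\lim_{d_V\to\infty}\ \lim_{d_\psi\to\infty}\ \operatorname*{plim}_{M\to\infty}\ \langle\hat\psi,\mu^N\rangle=0 .$$
This uses noise moments of every order. It gives neither a rule for choosing the degrees nor an error bound for finite $M$. We know of no earlier rate or lower bound for this problem.

Several of our tools come from elsewhere. Polynomial approximation combined with moment matching is a standard method for estimating nonsmooth functionals [10, 11]. The scale $\log\log M/\log M$ appears in the estimation of Gaussian mixing distributions [12]. The idea of deconvolving a compactly supported law from low frequencies alone is found in [13]. The dependence of the Hölder exponent of a value function on the discount and expansion rates is studied in [14]. Our second program is a noisy, finite-window form of feature matching [9].

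### 1.2. The contributions

Put $r_M=\log\log M/\log M$. We keep the model and the error criterion of [1], change the estimator, and prove the following.

- **Strong consistency with a certificate.** For any known noise law, the residual tends to zero almost surely as $M\to\infty$. The optimal value of the program is a finite-sample upper confidence bound on the residual (Theorem 4.4).
- **The minimax rate.** The residual is $O(\omega(r_M))$, and the algorithm does not need to know $\omega$. This order is optimal for every $\omega$ and every trajectory length (Theorem 5.1). For Lipschitz features and $L$-Lipschitz dynamics with $L>1$, the minimax rate is
$$r_M\ \text{ if }\alpha L<1,\qquad r_M\log(1/r_M)\ \text{ if }\alpha L=1,\qquad r_M^{\log(1/\alpha)/\log L}\ \text{ if }\alpha L>1 .$$
- **The value of long trajectories.** With a known initial distribution and polynomial features, the residual is at most $M^{-1/2+o(1)}+O(\alpha^N\omega(r_M))$. The second term is optimal for each $N$.

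*Notations.* We write $\langle f,\mu\rangle=\int f\,d\mu$, and $P_d$ for the polynomials of total degree at most $d$. Functions of the state are also regarded as functions of the state-action pair. A *modulus* is a nonzero, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. A function $f$ *has modulus* $\omega$ if $|f(\eta)-f(\eta')|\le\omega(\|\eta-\eta'\|_\infty)$. Every continuous function on a compact set has a modulus. Constants $c,C$ may change from line to line, and $C_n$ depends only on $n$.

## 2. Problem formulation

**Assumption 2.1 (System).** The state set $X$ and the action set $A$ are compact, and after rescaling $K:=X\times A\subset[-1,1]^n$. The transition kernel $Q$ is weak Feller, that is, $Q^*V(x,a):=\int V(x')\,Q(dx'\mid x,a)$ is continuous whenever $V$ is. Costs have the form $\theta^\top\varphi$, with $\varphi$ continuous and $\theta$ in a compact polytope $\Theta$. These objects and the discount factor $\alpha\in(0,1)$ are known.

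In [1], $\Theta$ is an $\ell_1$-ball. The optimal value function $V_\theta$ is the unique continuous fixed point of the Bellman operator $V\mapsto\min_a(\theta^\top\varphi+\alpha Q^*V)$, which is a monotone contraction [1, Sec. 2]. Define the Bellman slacks
$$\psi_{\theta,V}:=\theta^\top\varphi+\alpha Q^*V-V,\qquad \psi_\theta:=\psi_{\theta,V_\theta}\ge0 .$$

An *expert* consists of an initial distribution $\mu_{\rm init}$ and a stationary Markov policy. Let $\mu_t$ be the law of $\eta_t=(x_t,a_t)$. For $N\ge1$ put
$$\mu_\Sigma:=\sum_{t\ge0}\alpha^t\mu_t,\qquad \mu^N:=\gamma\sum_{t<N}\alpha^t\mu_t,\qquad\gamma:=\frac{1-\alpha}{1-\alpha^N}\in[1-\alpha,1].$$
The suboptimality of the expert under the cost $\theta^\top\varphi$ is
$$\Delta(\theta):=\langle\theta^\top\varphi,\mu_\Sigma\rangle-\langle V_\theta,\mu_{\rm init}\rangle=\langle\psi_\theta,\mu_\Sigma\rangle .$$
Following [1], fix $\beta_V>0$ and define the feasible set and the residual by
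$$\mathcal F:=\Big\{(\theta,V)\in\Theta\times C(X):\ \psi_{\theta,V}\ge0,\ \int_K\psi_{\theta,V}\,d\eta\ge1,\ \|V\|_\infty\le\beta_V\Big\},$$
$$R(\theta,V):=\langle\psi_{\theta,V},\mu^N\rangle .$$

**Assumption 2.2 (Expert).** There is $\bar\theta$ with $\Delta(\bar\theta)=0$ such that $\bar V:=V_{\bar\theta}$ satisfies $(\bar\theta,\bar V)\in\mathcal F$ and $\|\bar V\|_\infty\le\beta_V/2$.

As in [1], this says that the true cost is nontrivial and suitably scaled, and that the norm bounds are large enough. We write $\bar\ell=\bar\theta^\top\varphi$ and $\bar\psi=\psi_{\bar\theta}$. Note that $R(\bar\theta,\bar V)=0$.

**Assumption 2.3 (Observation noise).** The data are $M$ independent copies $(y_{t,i})_{t=0}^N$ of $(\eta_t+v_t)_{t=0}^N$. Each $v_t$ is independent of $\eta_t$ and has a known law $\nu$.

No condition is placed on $\nu$ or on the dependence of the noise over time. The last assumption, also from [1], is used only to pass from the residual to the cost parameter.

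**Assumption 2.4 (Persistent excitation).** The state marginal of $\mu_\Sigma$ is absolutely continuous with respect to that of $\mu^N$.

**Problem 2.5.** Compute from the data a pair $(\hat\theta,\hat V)\in\mathcal F$ whose residual has the smallest possible order in $M$.

## 3. The algorithm construction

We replace the unknown objective $R$ by an upper confidence bound that is convex in $(\theta,V)$.

### 3.1. The noiseless case

The first proposition records what a small residual implies. Related statements appear in [8, Sec. 3].

**Proposition 3.1.** Let $(\theta,V)\in\mathcal F$ and $D:=V_\theta-V$. Then $D\ge0$ and $\psi_{\theta,V}\le\psi_\theta+D$. Moreover, for all $t\ge0$,
$$\langle\psi_{\theta,V},\mu_\Sigma\rangle=\Delta(\theta)+\langle D,\mu_{\rm init}\rangle,\qquad \alpha^t\langle D,\mu_t\rangle\le\langle\psi_{\theta,V},\mu_\Sigma\rangle, \tag{1}$$
$$R(\theta,V)=\langle\theta^\top\varphi,\mu^N\rangle+\gamma\alpha^N\langle V,\mu_N\rangle-\gamma\langle V,\mu_{\rm init}\rangle. \tag{2}$$

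*Proof.* Since $\psi_{\theta,V}\ge0$, the function $V$ lies below its Bellman image. Iterating gives $V\le V_\theta$. The identity $\psi_{\theta,V}=\psi_\theta+D-\alpha Q^*D$ then gives the pointwise bound. Because $\langle Q^*f,\mu_j\rangle=\langle f,\mu_{j+1}\rangle$, it also telescopes to
$$\sum_{j\ge t}\alpha^j\langle\psi_{\theta,V},\mu_j\rangle=\sum_{j\ge t}\alpha^j\langle\psi_\theta,\mu_j\rangle+\alpha^t\langle D,\mu_t\rangle .$$
This proves (1). Telescoping $\alpha Q^*V-V$ over $t<N$ proves (2). ∎

Call the system *$L$-Lipschitz* if $\varphi$ is Lipschitz and, for some norm $\|\cdot\|$ on the state space with Wasserstein distance $W_1$, and some $L_a$,
$$W_1\big(Q(\cdot\mid x,a),Q(\cdot\mid x',a')\big)\le L\|x-x'\|+L_a\|a-a'\|_\infty .$$
Define the modulus $\omega_{\alpha,L}(t):=\sum_{j\ge0}\alpha^j\min(1,L^jt)$. Splitting the sum where $L^jt$ crosses one shows that, as $t\downarrow0$,
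$$\omega_{\alpha,L}(t)\asymp\begin{cases}t,&\alpha L<1,\\ t\log(1/t),&\alpha L=1,\\ t^{\log(1/\alpha)/\log L},&\alpha L>1.\end{cases}$$
The next proposition is a version of the regularity bounds in [14].

**Proposition 3.2.** In an $L$-Lipschitz system, $V_\theta$ and $\psi_\theta$ have modulus $C\omega_{\alpha,L}$, uniformly over $\theta\in\Theta$.

*Proof.* Write $\omega=\omega_{\alpha,L}$. Choose $C_0$ such that $|\theta^\top\varphi(x,a)-\theta^\top\varphi(x',a)|\le C_0\min(1,\|x-x'\|)$ for all $\theta\in\Theta$. Suppose that $|V(x)-V(x')|\le C_0\omega(\|x-x'\|)$. An optimal coupling and Jensen's inequality give
$$|Q^*V(x,a)-Q^*V(x',a')|\le C_0\,\omega\big(L\|x-x'\|+L_a\|a-a'\|_\infty\big).$$
Since $\min(1,t)+\alpha\omega(Lt)=\omega(t)$, the Bellman image of $V$ satisfies the same bound as $V$. Iterating from $V=0$ gives the bound for $V_\theta$. The display and the equivalence of norms give it for $\psi_\theta$. ∎

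### 3.2. Moment estimation from noisy observations

Powers of the observations need not be integrable, so we replace monomials by trigonometric polynomials of low frequency.

Let $\chi$ be the characteristic function of $\nu$. By continuity, there is $\rho\in(0,1]$ with $|\chi|\ge1/2$ on $[-\rho,\rho]^n$. For $M\ge16$ set
$$J:=\lceil\log M\rceil,\qquad h:=\rho/J^2,\qquad B:=2/h,\qquad \Xi:=h\{-J^2,\dots,J^2\}^n,$$
$$\epsilon:=4\sqrt{\frac{\log(8|\Xi|M^2)}{M}}+\frac1M\ \le\ C_n\sqrt{\frac{\log M}{M}} .$$
Write $\arcsin y=\sum_m b_my^m$. Only odd powers occur, $b_m\ge0$, and $\sum_mb_m=\pi/2$. For multi-indices with $|\mathbf d|\le J$, define
$$S(x):=\frac1h\sum_{m\le J}b_m\sin^m(hx),\qquad S_{\mathbf d}(\eta):=\prod_{j=1}^nS(\eta_j)^{d_j}=\sum_{\xi\in\Xi}c_{\mathbf d,\xi}\,e^{\mathrm i\xi^\top\eta}.$$

Let $\mu$ be either $\mu^N$ or the time-$N$ law $\mu_N$. In both cases $\mu=\sum_{t\le N}\pi_t\mu_t$ with known probability weights $\pi_t$. We estimate $\langle\eta^{\mathbf d},\mu\rangle$ by
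$$\hat m_{\mathbf d}(\mu):=\operatorname{Re}\sum_{\xi\in\Xi}\frac{c_{\mathbf d,\xi}}{M\chi(\xi)}\sum_{i=1}^M\sum_{t=0}^N\pi_t\,e^{\mathrm i\xi^\top y_{t,i}} . \tag{3}$$
In particular, $\hat m_0(\mu)=1$.

### 3.3. The complete algorithm

Choose any degree $d_V\ge J$. Let $\mathcal H$ consist of the functions $\theta^\top\varphi$, $V$ and $\psi_{\theta,V}$, where $\theta\in\Theta$ and $V\in P_{d_V}$ is a polynomial in the state with $\|V\|_\infty\le\beta_V$ on $X$. This is a bounded subset of a finite-dimensional subspace of $C(K)$, so it is equicontinuous. We may therefore fix a finite grid $\mathcal G\subset K$ such that every $\eta\in K$ has a neighbour $\eta'\in\mathcal G$ with
$$\|\eta-\eta'\|_\infty\le1/M,\qquad|f(\eta)-f(\eta')|\le1/M\quad\text{for all }f\in\mathcal H. \tag{4}$$
Define
$$\mathcal F_M:=\Big\{(\theta,V)\in\Theta\times P_{d_V}:\ \int_K\psi_{\theta,V}\,d\eta\ge1,\ \ \psi_{\theta,V}\ge\tfrac1M\text{ and }|V|\le\beta_V-\tfrac1M\text{ on }\mathcal G\Big\}.$$
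For $p=\sum p_{\mathbf d}\eta^{\mathbf d}\in P_J$ put $|p|_B:=\sum_{\mathbf d\ne0}B^{|\mathbf d|}|p_{\mathbf d}|$, and let
$$U_\mu(f):=\inf\Big\{\sum_{\mathbf d}p_{\mathbf d}\hat m_{\mathbf d}(\mu)+2\epsilon|p|_B:\ p\in P_J,\ p\ge f+\tfrac1M\text{ on }\mathcal G\Big\}.$$
This functional is monotone, and $U_\mu(f+c)=U_\mu(f)+c$ for constants $c$. The penalty charges each coefficient for the uncertainty in its moment. In this way the program selects the effective degree itself.

**Algorithm 1.**

1. Compute the moment estimates (3).
2. Solve
$$\min_{(\theta,V)\in\mathcal F_M}\ U_{\mu^N}(\psi_{\theta,V}). \tag{I}$$
If $\mu_{\rm init}$ is known, one may instead use (2) and solve
$$\min_{(\theta,V)\in\mathcal F_M}\ U_{\mu^N}(\theta^\top\varphi)+\gamma\alpha^NU_{\mu_N}(V)-\gamma\langle V,\mu_{\rm init}\rangle. \tag{II}$$
3. Return a minimizer $(\hat\theta,\hat V)$ and the optimal value $\hat U$. If there is no minimizer, return a fixed element of $\mathcal F$.

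With the coefficients of the majorants $p$ as extra variables, both (I) and (II) are finite linear programs. Neither requires solving the forward problem.

## 4. Consistency analysis

The first lemma controls all the estimated moments at once.

**Lemma 4.1.** There is an event $\mathcal E_M$ of probability at least $1-M^{-2}$ on which
$$|\hat m_{\mathbf d}(\mu)-\langle\eta^{\mathbf d},\mu\rangle|\le\epsilon B^{|\mathbf d|}\qquad\text{for all }|\mathbf d|\le J,\ \mu\in\{\mu^N,\mu_N\}.$$

*Proof.* For $|x|\le1$ we have $x=h^{-1}\arcsin(\sin hx)$. Hence $|S(x)|\le|x|$ and $|S(x)-x|\le2h^J$. Since $J\ge3$, it follows that on $[-1,1]^n$
$$|S_{\mathbf d}(\eta)-\eta^{\mathbf d}|\le2Jh^J\le2J^{1-2J}\le e^{-J}\le1/M .$$
The Fourier coefficients of $\sin^m(hx)$ have absolute sum one. Therefore $\sum_\xi|c_{\mathbf d,\xi}|\le B^{|\mathbf d|}$.

For $\xi\in\Xi$, the variables $\chi(\xi)^{-1}\sum_t\pi_te^{\mathrm i\xi^\top y_{t,i}}$ are independent over $i$. They have absolute value at most $2$ and mean $\langle e^{\mathrm i\xi^\top\eta},\mu\rangle$. By Hoeffding's inequality for the real and imaginary parts, their average deviates from this mean by more than $s$ with probability at most $4e^{-Ms^2/16}$.

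Take $s=\epsilon-1/M$ and a union bound over $\xi$ and the two measures. The failure probability is at most $M^{-2}$. On the remaining event, the total error is at most $sB^{|\mathbf d|}+1/M\le\epsilon B^{|\mathbf d|}$. ∎

The next lemma shows that the grid preserves feasibility, and that $U_\mu$ is an upper confidence bound. Its excess is measured by
$$E_M(f):=\inf_{q\in P_J}\Big(2\sup_K|f-q|+3\epsilon|q|_B\Big).$$

**Lemma 4.2.** If $\beta_V>1/M$, then $\mathcal F_M\subset\mathcal F$. On $\mathcal E_M$, for $\mu\in\{\mu^N,\mu_N\}$,
$$\langle f,\mu\rangle\le U_\mu(f)\quad(f\in\mathcal H),\qquad U_\mu(f)\le\langle f,\mu\rangle+E_M(f)+\tfrac1M\quad(f\in C(K)).$$

*Proof.* Let $(\theta,V)\in\mathcal F_M$, and suppose that $\|V\|_\infty>\beta_V$. Then $V':=\beta_VV/\|V\|_\infty$ belongs to $\mathcal H$ and satisfies $|V'|<\beta_V-1/M$ on $\mathcal G$. By (4), $\|V'\|_\infty<\beta_V$, which is a contradiction. So $\|V\|_\infty\le\beta_V$, and (4) gives $\psi_{\theta,V}\ge0$ on $K$.

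Let $f\in\mathcal H$, and let $p$ be feasible in the definition of $U_\mu(f)$. For neighbours as in (4), we have $|\eta^{\mathbf d}-\eta'^{\mathbf d}|\le|\mathbf d|/M\le\epsilon B^{|\mathbf d|}$. Thus
$$f(\eta)\le f(\eta')+1/M\le p(\eta')\le p(\eta)+\epsilon|p|_B .$$
Integrating and applying Lemma 4.1 proves the first inequality. For the second, use $p=q+\sup_K|f-q|+1/M$ and Lemma 4.1 again. ∎

The third lemma bounds $E_M$. We use Jackson's theorem in the following form [15, Ch. 5]: a function on $[-1,1]^n$ with modulus $\omega$ is within $C_n\omega(1/d)$ of $P_d$ in the supremum norm, for every $d\ge1$. It also applies to functions on compact subsets of the cube, because the extension $\eta\mapsto\inf_{\eta'}[f(\eta')+\omega(\|\eta-\eta'\|_\infty)]$ keeps the modulus.

**Lemma 4.3.** There is $M_0(n,\rho)$ such that $E_M(f)\le C_n\omega(r_M)$ whenever $M\ge M_0$ and $f$ has modulus $\omega$. If $f$ is a fixed polynomial of degree $d$, then $E_M(f)=O(M^{-1/2}(\log M)^{2d+1/2})$.

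*Proof.* The second claim follows by taking $q=f$.

For the first claim, expand any $q\in P_d$ in products of Chebyshev polynomials. There are at most $2^{n+d}$ terms. Each coefficient is at most $2^n\|q\|_\infty$ in absolute value, where the norm is taken on the cube. By the three-term recurrence, the monomial coefficients of each product have absolute sum at most $3^d$. Consequently,
$$|q|_B\le4^n(6B)^d\|q\|_\infty .$$

Extend $f$ to the cube. Adding a constant does not change $E_M(f)$, so we may assume $f(0)=0$. Then $\|f\|_\infty\le\omega(1)\le d\,\omega(1/d)$. For $1\le d\le J$, Jackson's approximant gives
$$E_M(f)\le C_n\big(1+\epsilon d(6B)^d\big)\,\omega(1/d).$$
Take $d=\lfloor1/(8r_M)\rfloor$. For large $M$ we have $6B\le(\log M)^3$, and hence $(6B)^d\le M^{3/8}$. It follows that $\epsilon d(6B)^d\le1$ and $1/d\le16r_M$ for $M\ge M_0(n,\rho)$. ∎

We can now state the main upper bound. Write $\hat R=R(\hat\theta,\hat V)$ and
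$$\zeta:=\min_{V\in P_{d_V}}\|V-\bar V\|_\infty+1/M .$$

**Theorem 4.4.** Suppose that Assumptions 2.1–2.3 hold. If $\zeta\le(1-\alpha)\beta_V/6$, then with probability at least $1-M^{-2}$ the programs have minimizers, every minimizer lies in $\mathcal F$, and
$$0\le\hat R\le\hat U\le\begin{cases}E_M(\bar\psi)+4\zeta&\text{for (I)},\\ E_M(\bar\ell)+\alpha^NE_M(\bar V)+4\zeta&\text{for (II)}.\end{cases} \tag{5}$$
This has the following consequences. The bounds in (b) and (c) hold with the same probability for all large $M$, uniformly in $N$.

(a) For both programs, $\hat R\to0$ almost surely as $M\to\infty$.

(b) If $\bar\psi$ and $\bar V$ have modulus $\omega$, then (I) satisfies
$$\hat R\le C_n\,\omega(r_M).$$

(c) Suppose that $\bar\ell\in P_d$, that $\bar V$ has modulus $\omega$, and that $\omega(1/d_V)\le M^{-1/2}$. Then (II) satisfies
$$\hat R\le CM^{-1/2}(\log M)^{2d+1/2}+C_n\,\alpha^N\omega(r_M).$$

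(d) Fix $N$ and suppose that Assumption 2.4 also holds. Then, almost surely, the distance from $\hat\theta$ to $\Theta^\star:=\{\theta\in\Theta:\Delta(\theta)=0\}$ tends to zero. Suppose in addition that Lebesgue measure on $X$ is absolutely continuous with respect to the state marginal of $\mu_\Sigma$, and that $\Theta^\star$ contains only nonnegative multiples of $\bar\theta$. Then $\hat\theta/\|\hat\theta\|_1\to\bar\theta/\|\bar\theta\|_1$ almost surely.

*Proof.* **Part 1 (A feasible comparison point).** Let $V_1\in P_{d_V}$ be a best approximation of $\bar V$, with error $e=\zeta-1/M$. Put
$$V:=V_1-\frac{2e+1/M}{1-\alpha}.$$
Since $|(\alpha Q^*-I)(V_1-\bar V)|\le2e$, we have
$$\bar\psi+\tfrac1M\le\psi_{\bar\theta,V}\le\bar\psi+4e+\tfrac1M .$$
Also, $\|V-\bar V\|_\infty+1/M\le3\zeta/(1-\alpha)\le\beta_V/2$. Hence $(\bar\theta,V)\in\mathcal F_M$.

**Part 2 (Proof of (5)).** Work on $\mathcal E_M$. By Lemma 4.2 and (2), both objectives dominate $R\ge0$ on $\mathcal F_M\subset\mathcal F$. The linear programs are thus feasible and bounded below. They attain their minima, and $0\le\hat R\le\hat U$.

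For (I), evaluation at the comparison point gives
$$\hat U\le U_{\mu^N}(\bar\psi)+4e+\tfrac1M\le E_M(\bar\psi)+4\zeta,$$
because $\langle\bar\psi,\mu^N\rangle=0$.

For (II), replacing $\bar V$ by $V$ increases the objective by at most
$$\gamma(1+\alpha^N)e+\gamma(1-\alpha^N)\frac{2e+1/M}{1-\alpha}\le4e+\tfrac1M .$$
By Lemma 4.2 and (2), the objective evaluated at $(\bar\theta,\bar V)$ is at most $E_M(\bar\ell)+\alpha^NE_M(\bar V)+2/M$. This proves (5).

**Part 3 (Rates).** If $\bar V$ has modulus $\omega$, then $\zeta\le C_n\omega(1/d_V)+1/M\to0$. Moreover, $1/d_V\le r_M$, and $1/M\le r_M\omega(1)\le\omega(r_M)$ for large $M$. Lemma 4.3 now gives (b) and (c). The continuous functions $\bar\ell,\bar V,\bar\psi$ always have a common modulus, so both bounds in (5) tend to zero. The Borel–Cantelli lemma gives (a).

**Part 4 (Parameters).** The measures $\mu_\Sigma$ and $\mu^N$ share the same policy, so Assumption 2.4 provides a density $f=d\mu_\Sigma/d\mu^N$. The functions $\hat\psi=\psi_{\hat\theta,\hat V}$ are nonnegative and uniformly bounded. For every $\kappa>0$,
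$$\langle\hat\psi,\mu_\Sigma\rangle\le\kappa\hat R+\|\hat\psi\|_\infty\,\mu_\Sigma(f>\kappa).$$
Letting $M\to\infty$ and then $\kappa\to\infty$ shows that $\langle\hat\psi,\mu_\Sigma\rangle\to0$ almost surely. By (1), $\Delta(\hat\theta)\to0$. The map $\theta\mapsto V_\theta$ is Lipschitz in the supremum norm, so $\Delta$ is continuous. Compactness of $\Theta$ gives the first claim of (d).

Put $\hat D=V_{\hat\theta}-\hat V$, which is nonnegative and uniformly bounded. By (1), $\langle\hat D,\mu_t\rangle\to0$ for each $t$, and hence $\langle\hat D,\mu_\Sigma\rangle\to0$. Under the additional hypothesis, the same truncation argument gives $\int_X\hat D\,dx\to0$. Proposition 3.1 then yields $\liminf\int_K\psi_{\hat\theta}\,d\eta\ge1$. Since $\|\psi_\theta\|_\infty\le C\|\theta\|_1$, every limit point of $\hat\theta$ is a nonzero element of $\Theta^\star$. This proves the second claim. ∎

**Remark 4.5.** If $\mu_\Sigma\le\kappa\mu^N$, then (1) gives $\Delta(\hat\theta)\le\kappa\hat R$. All the rates then apply to the expert's suboptimality under the estimated cost. If $\bar\psi$ and $\bar V$ happen to be polynomials, (5) shows that program (I) attains $M^{-1/2}$ up to logarithms, with no change of tuning.

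## 5. Lower bounds

We now show that the rates are optimal among all estimators, including those that use the dynamics and the joint law of whole trajectories. Fix $\alpha$, and consider either of two cases:

- **(G)** $\omega$ is an arbitrary modulus;
- **(L)** $\omega=\omega_{\alpha,L}$ for a given $L>1$.

In this section the noise is independent of the trajectory and i.i.d. in time, with law $\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. For a given system and constant $\kappa$, call a sequence $\delta_M$ *unavoidable* if, for some $c>0$,
$$\liminf_{M\to\infty}\ \inf_{(\hat\theta,\hat V)}\ \sup_{\text{experts}}\ \mathbb P\big(R(\hat\theta,\hat V)\ge c\,\delta_M\big)\ge\tfrac12 .$$
The infimum is over all estimators with values in $\mathcal F$. The supremum is over experts that satisfy Assumption 2.2 and $\mu_\Sigma\le\kappa\mu^N$, which is a strong form of Assumption 2.4.

**Theorem 5.1.** In each case there is a system, independent of $M$ and $N$, with $X=[0,1]^3\times[-1,1]^2$, $A=[0,1]$, two linear features, an $\ell_1$-ball $\Theta$ and a bound $\beta_V$, that has the following properties. For all $\theta\in\Theta$, the functions $V_\theta$ and $\psi_\theta$ have modulus $C\omega$. In case (L), the system is $L$-Lipschitz. For a constant $\kappa=\kappa(\alpha)$:

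(a) The rate $\omega(r_M)$ is unavoidable for every sequence of lengths $N=N_M\ge1$.

(b) Suppose that the estimator is also given $\mu_{\rm init}$. For fixed $N$, the rate $\alpha^N\omega(r_M)$ is unavoidable, with $c$ independent of $N$. For every sequence $N=N_M$, the rate $\alpha^N\omega\big(1/(N+\log M)\big)$ is unavoidable.

The system is a stopping problem in which a small, rapidly oscillating input is amplified. In (a), the amplification takes place along an alternative that the expert does not choose. In (b), it takes place after the observations end.

*Proof.* **Part 1 (The system).** The state is $(s,u,z)\in[0,1]^2\times[0,1]\times[-1,1]^2$, and the feature vector is $\varphi=z$. Let $\delta\le1/2$ be a negative power of two, to be chosen in Part 2.

Define $w:[0,1]^2\to\mathbb R^2$ as follows. Put $w=0$ when $s_2=0$, and $w(s)=(s_2-\frac12)_+(1,1)$ when $s_2\ge\delta$. For each power of two $k\ge2/\delta$, put
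$$w(s):=\operatorname{dist}\big(s_2,\{\tfrac1k,\tfrac2k\}\big)\,(\cos2\pi ks_1,\ \sin2\pi ks_1),\qquad \tfrac1k\le s_2\le\tfrac2k .$$
On each strip, the partial derivatives of each component are bounded by $\pi$, and $w$ vanishes on the edges. So $w$ is Lipschitz.

In case (L), let $\lambda=L$ and $\Omega(t)=t$, and fix $b\in(1,L)$. In case (G), let $\lambda=0$ and $\Omega(t)=\operatorname{sign}(t)\,\omega(|t|)/\omega(1)$, and fix $b\in(1,1/\alpha)$. Let $g(u)=(bu-1)_+/(b-1)$, and let $\operatorname{sat}$ denote truncation to $[-1,1]$. With $\Omega$ and $\operatorname{sat}$ acting componentwise, the dynamics are
$$s^+=\begin{cases}0&\text{with probability }(1-a)(1-g(u)),\\ s&\text{otherwise},\end{cases}$$
$$u^+=\min(1,bu),\qquad z^+=\operatorname{sat}\big(\lambda z+g(u)\,\Omega(w(s))\big).$$
Thus $u$ is a clock, and the controller can reset $s$ until the clock reaches one. The kernel is weak Feller.

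In case (L), couple two transitions through a common uniform variable, and let $\mathsf d_s,\mathsf d_u,\mathsf d_z,\mathsf d_a$ be the distances between the corresponding coordinates. Then
$$\mathbb E\,\mathsf d_s^+\le\mathsf d_s+C\mathsf d_u+\mathsf d_a,\qquad \mathsf d_u^+\le b\,\mathsf d_u,\qquad \mathsf d_z^+\le\lambda\mathsf d_z+C(\mathsf d_s+\mathsf d_u).$$
In the norm $\|z\|_\infty+\Gamma\|s\|_\infty+\Gamma^2|u|$ with $\Gamma\ge1$, the Lipschitz constant in the state is therefore at most $\max(\lambda,b+2C/\Gamma)$. This equals $L$ for large $\Gamma$, and Proposition 3.2 gives the required modulus.

In case (G), apply the same estimates to the system with state $(\Omega(w(s)),u,z)$, whose first block is likewise either kept or reset to zero. Its Lipschitz constant is below $1/\alpha$ for large $\Gamma$. By Proposition 3.2, $V_\theta$ and $\psi_\theta$ are Lipschitz functions of $(\Omega(w(s)),u,z,a)$. Hence they have modulus $C\omega$.

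**Part 2 (Two optimal policies).** For $j=1,2$, let policy $j$ play $a=1$ if $w_j(s)<0$ and $u<1$, and $a=0$ otherwise. We claim that it is optimal from every state for the cost $z_j$, that is, for the unit vector $\theta=e_j$.

At each time, $z_j$ is a nondecreasing function of the earlier inputs $g(u)\Omega(w_j(s))$. These inputs have a fixed sign before the reset and vanish after it. Under the common coupling, $a\equiv1$ prevents the reset and $a\equiv0$ makes it occur as early as possible. Actions have no effect when $u=1$ or $s=0$. This proves the claim.

At a state with $s_2=1$, $u=1/b$ and $z=0$, resetting costs zero, while playing $a=1$ leads to a positive cost. By continuity, the integral of $\psi_{e_j}$ over $\{s_2\ge1/2\}$ is positive, and it does not depend on $\delta$. We may therefore fix $\Lambda$, independently of $\delta$, such that $\int_K\psi_{\Lambda e_j}\,d\eta\ge1$ for $j=1,2$. Now choose
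$$\Theta=\{\|\theta\|_1\le\Lambda\},\qquad\beta_V=\frac{2\Lambda}{1-\alpha},\qquad\delta\le\frac{1-\alpha}{24\Lambda}.$$
With any initial distribution, policy $j$ satisfies Assumption 2.2 with $\bar\theta=\Lambda e_j$.

**Part 3 (Initial distributions).** Let $k\ge2/\delta$ be a power of two, to be chosen in Part 5, and put $\tau=1/(2k)$. Let $T=1$ in (a) and $T=N$ in (b).

For $i\in\{0,1,2,3\}$, let $\xi_1,\dots,\xi_{k-1}$ be independent and uniform on $[0,1)$, and let $\xi_k$ be the fractional part of $i/4-\xi_1-\dots-\xi_{k-1}$. Let $\sigma_i$ be the law of the state
$$s=\Big(\frac{\xi_1+\dots+\xi_k}{k},\ \frac3{2k}\Big),\qquad u=b^{-T},\qquad z=0 .$$
Under $\sigma_i$, we have $w(s)=\tau(\cos\frac{\pi i}2,\sin\frac{\pi i}2)$.

Any $k-1$ of the variables $\xi_1,\dots,\xi_k$ are independent and uniform, and a monomial of degree less than $k$ omits at least one of them. Therefore *the moments of $s_1$ of order less than $k$ do not depend on $i$*. This is the polynomial reproduction property of B-splines [16].

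In (a), put $\sigma^{(1)}=\frac12(\sigma_1+\sigma_3)$ and $\sigma^{(2)}=\frac12(\sigma_0+\sigma_2)$. In (b), put $\sigma^{(1)}=\sigma^{(2)}=\frac14\sum_i\sigma_i$.

We next add a common component that provides excitation. On the invariant set
$$Y=\{u=1\}\cup\{s_2\ge\delta\}\cup\{s=0\},$$
both policies play $a=0$. Let $P$ be their common closed-loop kernel there. Let $\varrho_0$ be the uniform law on $X\cap\{s_2\ge\delta\}$. For $j=1,2$, let $\varrho_j$ be the law of $x_T$ under policy $j$ started from $\sigma^{(j)}$. All three laws are carried by $Y$. Define the probability measures
$$\sigma_*:=\frac{1-\sqrt\alpha}{3}\sum_{t\ge0}\alpha^{t/2}P^t(\varrho_0+\varrho_1+\varrho_2),\qquad\mu_{\rm init}^{(j)}:=\tfrac12(\sigma^{(j)}+\sigma_*).$$
Expert $j$ uses policy $j$ and $\mu_{\rm init}^{(j)}$. In (b), the two initial distributions coincide.

We have $P^t\sigma_*\le\alpha^{-t/2}\sigma_*$ and $\varrho_j\le3\sigma_*/(1-\sqrt\alpha)$. For $t\ge T$, the state law $\frac12(P^{t-T}\varrho_j+P^t\sigma_*)$ is thus at most $C\alpha^{-t/2}\mu_{\rm init}^{(j)}$. Hence $\mu_t\le C\alpha^{-t/2}\mu_0$ for these $t$. Since $T\le N$ and $\mu_0\le\mu^N/\gamma$, both experts satisfy
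$$\mu_\Sigma=\gamma^{-1}\mu^N+\sum_{t\ge N}\alpha^t\mu_t\le\kappa\mu^N \tag{6}$$
with $\kappa$ depending only on $\alpha$.

**Part 4 (No feasible pair fits both experts).** Start from $\sigma_0$ and play $a\equiv1$. Let $\vartheta$ be the resulting discounted sum of $z_1$. This coordinate is zero up to time $T$, equals $\Omega(\tau)$ at time $T+1$, and stays nonnegative. In case (L), it is at least $\min(1,L^m\tau)$ at time $T+1+m$. In both cases,
$$c\,\alpha^{T}\omega(\tau)\le\vartheta\le(1-\alpha)^{-1}. \tag{7}$$

From $\sigma_1$ and $\sigma_3$, expert 1 resets at once and incurs zero cost for every $\theta$. By symmetry, the policy $a\equiv1$ costs $\theta_2\vartheta$ from $\sigma_1$ and $-\theta_2\vartheta$ from $\sigma_3$. Each of these laws has weight at least $1/8$ in $\mu^{(1)}_{\rm init}$, and the suboptimality from any other initial state is nonnegative. Hence $\Delta_1(\theta)\ge\vartheta|\theta_2|/8$, where the subscript on $\Delta$ indicates the expert. In the same way, $\Delta_2(\theta)\ge\vartheta|\theta_1|/8$.

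Let $(\theta,V)\in\mathcal F$, with residuals $R_1$ and $R_2$ under the two experts. By (1) and (6),
$$\frac{\vartheta\|\theta\|_1}{8}\le\Delta_1(\theta)+\Delta_2(\theta)\le\kappa(R_1+R_2). \tag{8}$$

It remains to deal with small $\theta$. The function $D=V_\theta-V$ satisfies $0\le D\le3\Lambda/(1-\alpha)$. The set $X\cap\{s_2<\delta\}$ has volume $4\delta$, so the integral of $D$ over it is at most $1/2$. The integral over the rest of $X$ is at most
$$4\langle D,\varrho_0\rangle\le C\langle D,\mu^{(1)}_{\rm init}\rangle\le C\kappa R_1,$$
again by (1) and (6). Proposition 3.1 now gives
$$1\le\int_K\psi_{\theta,V}\,d\eta\le C\|\theta\|_1+\tfrac12+C\kappa R_1 .$$
Combining this with (8) and the upper bound in (7), we obtain
$$R_1+R_2\ge2c_0\vartheta\qquad\text{on }\mathcal F, \tag{9}$$
where $c_0>0$ depends only on $\alpha$.

**Part 5 (The data cannot separate the experts).** Trajectories started from $\sigma_*$ have the same law under both experts. Up to time $N$, every other trajectory has one of two forms.

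- *Reset at once.* All actions are zero. The only random entry is $s_1$ at time zero.
- *Never reset.* This occurs only in (b). The action is one before time $N$ and zero at time $N$, and $z=0$ throughout. The only random entries are $N+1$ copies of $s_1$.

In (b), the second form arises from $\sigma_2$ for expert 1 and from $\sigma_3$ for expert 2. So each form has the same probability under both experts. Given the form, the nonrandom entries agree, and so do the moments of $s_1$ of order less than $k$.

We compare the conditional observation laws by the Hermite expansion used in [11, 12]. Let $q$ be $(\Sigma^{-1})_{11}$ times the number of copies of $s_1$. Relative to the Gaussian law obtained by setting $s_1=0$, the observation has density
$$\exp\big(s_1\sqrt q\,Z-s_1^2q/2\big)=\sum_{m\ge0}\frac{(s_1\sqrt q)^m}{m!}\mathrm{He}_m(Z).$$
Here $Z$ is standard normal under the reference law, and the Hermite polynomials are orthogonal with $\mathbb E\,\mathrm{He}_m(Z)^2=m!$. Average over $s_1\in[0,1]$. For $k\ge q$, the squared $L^2$ distance between the two resulting densities is at most
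$$\sum_{m\ge k}\frac{q^m}{m!}\le\Big(\frac qk\Big)^k\sum_{m\ge k}\frac{k^m}{m!}\le\Big(\frac{eq}k\Big)^k .$$
Let $q$ now denote its largest value over the forms that occur. The laws $\mathbb P_1,\mathbb P_2$ of the full data sets then satisfy
$$\operatorname{TV}(\mathbb P_1,\mathbb P_2)\le M(eq/k)^{k/2}.$$

In (a), and in (b) with fixed $N$, the number $q$ does not depend on $M$. Take the power of two $k\in[3/r_M,6/r_M)$. The bound is then at most $M^{-1/2+o(1)}$, and $\omega(\tau)\ge\omega(r_M)/12$.

In (b) with arbitrary $N_M$, take the least power of two with $k\ge e^2q+3\log M$. The bound is then at most $M^{-1/2}$, and $\omega(\tau)\ge c\,\omega(1/(N+\log M))$.

By (9), every estimator has $R_1\ge c_0\vartheta$ or $R_2\ge c_0\vartheta$ on each data set. Therefore
$$\mathbb P_1(R_1\ge c_0\vartheta)+\mathbb P_2(R_2\ge c_0\vartheta)\ge1-\operatorname{TV}(\mathbb P_1,\mathbb P_2)\to1 .$$
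Together with (7), this proves (a) and (b). ∎

**Remark 5.2.** The theorem and its proof have three further consequences.

1. The assumptions of [1] alone imply no rate. Given any sequence $\delta_M\to0$, choose a modulus with $\omega(r_M)/\delta_M\to\infty$ and apply case (G).
2. The lower bounds do not depend on the normalization in $\mathcal F$. The first inequality in (8) holds for all $\theta\in\mathbb R^2$. So the same bounds hold for $\Delta(\hat\theta)/\|\hat\theta\|_1$ and every nonzero estimator $\hat\theta$.
3. Consider $L$-Lipschitz systems with $L>1$, polynomial features and a known initial distribution. If $\alpha^N=M^{-p+o(1)}$ with $0<p\le1/2$, Theorems 4.4(c) and 5.1(b) show that the minimax residual is $M^{-p+o(1)}$. Thus, to first order, the length $N=\log M/(2\log(1/\alpha))$ is necessary and sufficient for the rate $M^{-1/2+o(1)}$. With an unknown initial distribution, no length suffices.

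## 6. Conclusion

The iterated limit of [1] can be replaced by almost sure convergence of a finite linear program, for any known noise law. The worst-case residual has exact order $\omega(\log\log M/\log M)$. Longer demonstrations do not improve this order when the initial distribution is unknown. When it is known and the features are polynomial, they reduce the logarithmic term geometrically.

These results concern Algorithm 1, and we prove no upper bound for the estimator of [1] itself. Optimality is in the worst case over systems and noise laws, and Gaussian noise attains that worst case. Particular systems or less smooth noise laws may allow faster rates. We do not prove that the $M^{-1/2}$ term in Theorem 4.4(c) is necessary. The grid can be large, and we have not tested the algorithm numerically.
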